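# Counting the Endemic States of a Competitive Multi-Virus SIS Networked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the endemic equilibria of the networked susceptible-infected-susceptible (SIS) model in which $m$ viruses compete on $n$ nodes, each virus having its own directed graph. The main result is that, for $m\ge3$, $n>3m$ and any prescribed healing rates, an open set of infection rates yields at least $\frac12m^{n-3m}$ locally exponentially stable equilibria at which all viruses survive. The next-generation matrices can be taken of the weakly coupled form $2I+\eta E^k$ with $\eta$ arbitrarily small. For generic $E^k$ and small $\eta$, such systems have at most $m^n$ endemic equilibria. Hence, in this regime and for fixed $m\ge3$, the largest number of stable endemic states has exact order $m^n$, which is $3^n$ for the tri-virus system. For arbitrary coupling, we show that there are at most $(m+1)^n$ nondegenerate equilibria. When $n=m$, the largest number of nondegenerate equilibria with all viruses present is exactly $m!$. Finally, for three or more viruses, normalizing the healing rates to one can change the stability of equilibria.

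## 1. Introduction

Strains of a pathogen, rival products and opposing opinions all spread through populations in which adopting one alternative excludes the others. The competitive networked SIS model is a standard description of such processes [3, 11, 15, 16]. Its stable equilibria are the steady outcomes that the competition can have, so it is natural to ask how many there can be.

A single virus has at most one endemic equilibrium [9]. For two viruses, Ye, Anderson and Liu [17] proved that the equilibria are generically finite in number, and that almost every trajectory then converges. Anderson and Ye [2] derived constraints on the equilibria from Poincaré–Hopf and Morse theory. They also joined two bistable two-node networks into a four-node network with four stable and five unstable endemic equilibria. Repeating that construction gives $2^{n/2}$ stable equilibria among $3^{n/2}$.

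Gracy, Ye, Anderson and Uribe [6] took up the case of three viruses. They showed that the system is not monotone, that it generically has finitely many equilibria, and that three viruses generically cannot coexist at an equilibrium on one or two nodes. Among the problems they left open are bounding the number of 3-coexistence equilibria, and deciding whether stability is preserved when the healing rates are normalized to one. The present paper addresses both, for any number of viruses.

The difficulty lies in the lower bound. Patch epidemic models can inherit many equilibria from patches that are individually multistable [8]. That mechanism is absent here. A node exposed to constant external infection pressures $u_k>0$ has exactly one equilibrium, because each infected fraction $su_k/(1-sR_k)$ increases with the susceptible fraction $s$, where $R_k$ is the local reproduction number. All multistability must therefore be created by the network. We show that each additional node can nevertheless multiply the number of stable outcomes by $m$.

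The contributions are as follows.

i) For $m\ge2$, $n>3m$ and arbitrary healing rates, we construct networks with at least $m^{n-3m}$ nondegenerate equilibria at which all viruses survive. For $m\ge3$, at least half of these are stable; see Theorem 4, the main result.

ii) These networks can be arbitrarily weakly coupled, in the sense of Section 2.3, and generic weakly coupled networks have at most $m^n$ endemic equilibria. In that regime the construction is optimal up to a factor independent of $n$; see Theorem 2 and Corollary 1.

iii) For all parameter values, we bound the number of nondegenerate equilibria with a given set of surviving viruses. A tri-virus system has at most $4^n-3\cdot3^n+3\cdot2^n-1$ nondegenerate 3-coexistence equilibria; see Theorem 1. The bound for $m$ surviving viruses is attained when $n=m$; see Theorem 3.

iv) We answer the question on healing rates in the negative, for every $m\ge3$; see Theorem 5.

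For arbitrary coupling, our results place the base of the exponential between $m$ and $m+1$ but do not determine it.

The upper bounds use standard Bézout-type counting, which has been applied to games [12], population genetics [1] and ecology [4]. The lower bound uses the triangular matrix with which Murty [14] forced exponentially many pivots in a linear complementarity problem. To our knowledge, its alternation with its transpose from one virus to the next is new, as is the realization of the resulting system by an epidemic network.

### Paper Outline

Section 2 presents the model and the problems. Section 3 proves the upper bounds, and Section 4 settles the case $n=m$. Section 5 contains the main construction, which Section 6 applies to the healing rates. Section 7 concludes. A transversality argument is deferred to the Appendix.

### Notations

We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, and $\mathbf e_l$ is the $l$th unit vector. The relation $x\gg0$ means that every entry of $x$ is positive. A matrix is Hurwitz if all its eigenvalues have negative real part. "Generic" means outside a set of Lebesgue measure zero.

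## 2. Problem Formulation

### 2.1. Model

Let $x_i^k$ be the fraction of population $i\in[n]$ infected with virus $k\in[m]$. The dynamics are

$$
\dot x_i^k=-\delta_i^kx_i^k+s_i\sum_{j=1}^n\beta_{ij}^kx_j^k,\qquad s_i=1-\sum_{l=1}^mx_i^l, \tag{1}
$$

on the set where all $x_i^k$ and $s_i$ are nonnegative. Put $D^k=\operatorname{diag}(\delta_i^k)$ and $B^k=[\beta_{ij}^k]$. The next-generation matrix of virus $k$ is $R^k=(D^k)^{-1}B^k$.

### 2.2. Assumptions

**Assumption 1.** All $\delta_i^k$ are positive, and every $B^k$ is nonnegative and irreducible.

This is assumed for system (1) throughout. In our constructions every $B^k$ is entrywise positive.

### 2.3. Equilibria and weak coupling

The equilibria are the nonnegative solutions of

$$
x_i^k=s_i(R^kx^k)_i,\qquad s_i+\sum_kx_i^k=1. \tag{2}
$$

The *support* of a solution is $K=\{k:x^k\ne0\}$. An equilibrium is *endemic* if $K\neq\emptyset$, and it is an *$m$-coexistence equilibrium* if $K=[m]$. It is *nondegenerate* if the Jacobian of (1) is nonsingular there, or equivalently if it is a nonsingular solution of (2). We call it *stable* if that Jacobian is Hurwitz, that is, if it is locally exponentially stable.

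Every equilibrium has $s\gg0$, since $s_i=0$ would force all $x_i^k=0$. Irreducibility then gives $x^k\gg0$ for $k\in K$.

By a *weakly coupled* system we mean one with

$$
R^k=2I+\eta E^k,
$$

where each $E^k$ has positive off-diagonal entries and $\eta>0$ is small. Thus every virus has reproduction number close to $2$ at every node, and transmission between nodes is rare. Writing $1/s_i=2+\eta\tau_i$ turns (2) into

$$
\tau_ix_i^k=(E^kx^k)_i,\qquad \sum_kx_i^k=1-\frac1{2+\eta\tau_i}. \tag{3}
$$

### 2.4. Preliminary lemmas

**Lemma 1** (multihomogeneous Bézout theorem [13]). *Split the unknowns of a square polynomial system into groups of sizes $n_0,\dots,n_r$. Suppose that equation $p$ has degree at most $d_{pj}$ in group $j$. Then the number of nonsingular complex solutions is at most the coefficient of $\prod_jh_j^{n_j}$ in $\prod_p\sum_jd_{pj}h_j$.*

**Lemma 2.** *For generic $(R^k)$, every equilibrium of (1) is nondegenerate. For generic $(E^k)$ with positive off-diagonal entries, every solution of (3) with $\eta=0$ and $x\ge0$ is nonsingular.*

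Lemma 2 follows the transversality method of [2, 6] and is proved in the Appendix.

### 2.5. Problem Statements

i) How many equilibria can system (1) have?

ii) How many of them can be stable at the same time?

iii) Is stability determined by the matrices $R^k$, as it is for $m=2$ [17, Lemma 3.7]?

## 3. Upper bounds on the number of equilibria

Let $\nu(r,n)$ be the number of maps $[n]\to\{0,1,\dots,r\}$ whose image contains $[r]$. By inclusion and exclusion,

$$
\nu(r,n)=\sum_{j=0}^r(-1)^j\binom rj(r+1-j)^n .
$$

**Theorem 1.** *System (1) has at most $(m+1)^n$ nondegenerate equilibria. At most $\nu(|K|,n)$ of them have a given support $K$. For generic parameters, these bounds apply to all equilibria.*

*Proof.* Consider (2) with complex unknowns and complex parameters $R=(R^k)$. Put all the $x_i^k$ in one group, and each $s_i$ in a group of its own. The $m+1$ equations of node $i$ have degree at most one in $x$ and in $s_i$, and involve no other $s_j$. The coefficient of $h_0^{mn}h_1\cdots h_n$ in $\prod_i(h_0+h_i)^{m+1}$ is $(m+1)^n$. By Lemma 1, this bounds the number of nonsingular solutions for every $R$.

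A nonsingular solution persists under small changes of $R$, with the same support $K$. Indeed, its Jacobian is block triangular, so the implicit function theorem applies to the subsystem of the viruses in $K$.

Now take $R^k=(k+1)I$. The nodes decouple, and each has $m+1$ solutions: either no virus is present, or a single virus $k$ is present and $s_i=1/(k+1)$. After eliminating $s_i$ and reordering, the Jacobian of a node is triangular. Up to sign, its diagonal entries are $s_i(l+1)-1\ne0$ for each absent virus $l$, and $(k+1)x_i^k\neq0$ for the present one. So there are exactly $\nu(|K|,n)$ nonsingular solutions with support $K$.

Let $\mathcal G$ be the set of complex $R$ that have, for every $K$, at least $\nu(|K|,n)$ nonsingular solutions with support $K$. By Chevalley's theorem on projections, $\mathcal G$ is constructible. By the last two paragraphs it has an interior point. Hence it contains the complement of a proper algebraic set, and is dense.

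Suppose that some $R$ had more than $\nu(|K|,n)$ nonsingular solutions with support $K$. Then so would a nearby point of $\mathcal G$. That point would have more than $\sum_K\nu(|K|,n)=(m+1)^n$ nonsingular solutions, a contradiction. The last assertion follows from Lemma 2. ∎

Since $\nu(r,n)=0$ for $r>n$, generically no equilibrium supports more viruses than there are nodes. This is a competitive exclusion principle in the spirit of [10], and it extends the results of [6] for $n=1,2$. For $n=1,2,3,4$, the bounds on nondegenerate 3-coexistence equilibria are $0,0,6,60$.

Weak coupling lowers the base of the exponential by one.

**Theorem 2.** *For generic $(E^k)$ with positive off-diagonal entries, there is $\eta_0>0$ such that the system with $R^k=2I+\eta E^k$ has at most $m^n$ endemic equilibria whenever $0<\eta<\eta_0$.*

*Proof.* At $\eta=0$, the second equation in (3) does not involve $\tau_i$. Lemma 1, with the product $\prod_ih_0(h_0+h_i)^m$, gives at most $m^n$ nonsingular solutions. By Lemma 2, these include all solutions with $x\ge0$.

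At an endemic equilibrium some $x^k\gg0$, so (3) gives $\tau_i\ge E_{ii}^k$. For small $\eta$ it follows that $\sum_kx_i^k\ge\frac14$. Summing the first equation of (3) over $k$ then bounds $\tau_i$ from above, uniformly in $\eta$. As $\eta\to0$, the endemic equilibria therefore remain in a compact set of $(x,\tau)$ and accumulate only at the solutions counted above. By the implicit function theorem, each of those has a neighborhood containing exactly one solution for all small $\eta$. ∎

## 4. The exact maximum for as many viruses as nodes

**Theorem 3.** *If $n=m$, the largest possible number of nondegenerate $m$-coexistence equilibria is $m!$.*

*Proof.* The upper bound is $\nu(m,m)=m!$. For the construction, let $\Lambda_k$ be the diagonal matrix with $k$th entry $1$ and all other entries $1/(4m^2)$. Put

$$
R^k=(m-k)I+c_k\Lambda_k\mathbf 1\mathbf 1^\top\Lambda_k^{-1},\qquad \frac1{c_k}=\sum_{i=1}^m\frac1{i+k}.
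$$

Fix a permutation $\sigma$ of $[m]$. Let $t_i=m+\sigma(i)$, $T=\operatorname{diag}(t_i)$ and $v_i^k=1/(\sigma(i)+k)$. Since $c_k\mathbf 1^\top v^k=1$, the kernel of $T-R^k$ is spanned by $\Lambda_kv^k$, and its left kernel by $\Lambda_k^{-1}v^k$.

We seek an equilibrium with $s_i=1/t_i$ and $x^k=b_k\Lambda_kv^k/v_k^k$. The only remaining condition is $\sum_kx^k=\mathbf 1-s$. It reads $(I+F)b=\mathbf 1-s$, where $F$ has zero diagonal and entries in $[0,1/(4m)]$. Thus $\|F\|_\infty\le\frac14$, and $b$ differs from $\mathbf 1-s$ by at most $\frac13$ in each entry. As $1-s_i\ge\frac12$, we get $b\gg0$. Different permutations give different $s$, so we have $m!$ equilibria.

A vector $\xi$ in the kernel of the Jacobian satisfies

$$
(T-R^k)\xi^k+\operatorname{diag}(x^k)\theta=0,\qquad \theta_i=t_i^2\sum_k\xi_i^k .
$$

Multiplying by the left kernel vector gives $\sum_i\theta_i/(\sigma(i)+k)^2=0$ for all $k$. The matrix with entries $(j+k)^{-2}=\int_0^1u^{j+k-1}\log(1/u)\,du$ is positive definite, so $\theta=0$. Hence each $\xi^k$ is a multiple of $x^k$, and $\sum_k\xi^k=0$. Since $I+F$ is nonsingular, $\xi=0$. ∎

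In particular, three viruses on three nodes can have six nondegenerate 3-coexistence equilibria, and no more.

## 5. Networks with exponentially many stable equilibria

**Theorem 4.** *Let $m\ge2$ and $n>3m$, and fix any positive diagonal matrices $D^1,\dots,D^m$. There is a nonempty open set of tuples $(E^k)$ such that, for every $\eta\in(0,1]$, the matrices $B^k=D^k(2I+\eta E^k)$ are entrywise positive and:*

*i) system (1) has at least $m^{n-3m}$ nondegenerate $m$-coexistence equilibria;*

*ii) if $m\ge3$, it has at least $\frac12m^{n-3m}$ stable $m$-coexistence equilibria.*

Sections 5.1 and 5.2 show that (1) can imitate a piecewise linear allocation rule. Section 5.3 builds such a rule with $m^q$ solutions on $q$ nodes, using negative coefficients and a coupling between different viruses. Section 5.4 removes these two features at the cost of at most $3m$ extra nodes. Section 5.5 completes the proof.

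### 5.1. Priority networks

A *priority network* consists of capacities $N_i>0$, nonnegative $n\times n$ matrices $P^1,\dots,P^m$, and a ranking of the viruses at each node. Given amounts $y^k\in\mathbb R^n$, the *demand* of virus $k$ at node $i$ is $(P^ky^k)_i$. Each node meets demands in order of rank until its capacity runs out.

A *pattern* $\omega\in[m]^n$ specifies the virus at which this happens. At node $i$, we call virus $\omega_i$ *marginal*, the viruses ranked above it *served*, and those ranked below it *excluded*. The pattern determines one linear equation for each pair $(i,k)$:

$$
\begin{cases}
y_i^k-(P^ky^k)_i=0,&k\text{ served},\\
\sum_ly_i^l=N_i,&k\text{ marginal},\\
y_i^k=0,&k\text{ excluded}.
\end{cases} \tag{4}
$$

Let $L_\omega$ be the coefficient matrix. The pattern is *admissible* if $L_\omega$ is nonsingular and the solution $\bar y$ satisfies:

- **(A1)** If $k$ is marginal at $i$, then $0<\bar y_i^k<(P^k\bar y^k)_i$.
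- **(A2)** If $k$ is served at $i$, then $\bar y_i^k\ge0$, with equality only if column $i$ of $P^k$ is zero.
- **(A3)** For every $k$, $\bar y^k\ne0$.

Distinct admissible patterns have distinct solutions, since $\omega_i$ is the lowest ranked virus with $\bar y_i^k>0$.

We associate SIS systems with a priority network as follows. Choose positive integers $r_i^k$ such that, at each node, higher ranked viruses have strictly smaller $r_i^k$. For $0<\varepsilon<1$, put $\lambda_i^k=\varepsilon^{r_i^k}$. Let $\tilde P^k$ be any matrices with $0<\tilde P_{ij}^k-P_{ij}^k<\varepsilon$, and set

$$
E_{ij}^k=\lambda_i^k\,(\tilde P^k-I)_{ij}\,\frac{N_j}{N_i},\qquad B^k=D^k(2I+\eta E^k),\qquad 0<\eta\le1. \tag{5}
$$

These $B^k$ are entrywise positive. For fixed $\varepsilon$, the possible tuples $(E^k)$ form an open set.

Limits as $\varepsilon\to0$ are taken with $\eta$ and $\tilde P^k$ varying arbitrarily in their ranges. Consequently, every statement "for small $\varepsilon$" below is uniform in $\eta$ and $\tilde P^k$.

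In the variables $y_i^k=2N_ix_i^k$, system (1) becomes

$$
\dot y_i^k=\eta\delta_i^ks_i\Big[\lambda_i^k(\tilde P^ky^k)_i-(\lambda_i^k+\tau_i)y_i^k\Big], \tag{6}
$$

where $s_i=1-\sum_ly_i^l/(2N_i)$ and $\tau_i=(1/s_i-2)/\eta$.

**Lemma 3.** *Let $\omega$ be admissible. For small $\varepsilon$, system (6) has an $m$-coexistence equilibrium $y$ such that $y\to\bar y$, $s_i\to\frac12$, and $\tau_i/\lambda_i^{\omega_i}$ has a positive finite limit.*

*Proof.* Write $\tau_i=\lambda_i^{\omega_i}T_i$. The equilibrium equations for $(y,T)$ are

$$
y_i^k=\theta_i^k(\tilde P^ky^k)_i,\qquad
\sum_ly_i^l=N_i\,\frac{2+2\eta\lambda_i^{\omega_i}T_i}{2+\eta\lambda_i^{\omega_i}T_i},\qquad
\theta_i^k:=\frac{\lambda_i^k}{\lambda_i^k+\lambda_i^{\omega_i}T_i}.
$$

For $T_i>0$, the function $\theta_i^k$ extends smoothly to $\varepsilon=0$. Its value there is $1$, $1/(1+T_i)$ or $0$, according as $k$ is served, marginal or excluded.

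Regard $\varepsilon$, $\tilde P^k-P^k$ and $\eta\lambda_i^{\omega_i}$ as small parameters. When they vanish, (A1) gives a solution $(\bar y,\bar T)$ with $\bar T\gg0$. There, $T_i$ occurs only in the equation containing $\theta_i^{\omega_i}$, and with nonzero derivative. Deleting these equations and the unknowns $T_i$ leaves (4). The Jacobian is therefore nonsingular, and the implicit function theorem gives a solution with the stated limits.

It remains to prove positivity. Fix $k$, and let $\mathcal Z=\{i:\bar y_i^k=0\}$. Its complement $\mathcal Y$ is nonempty by (A3), and $y^k_{\mathcal Y}\gg0$ for small $\varepsilon$. With the positive matrix $M=\operatorname{diag}(\theta_i^k)\tilde P^k$, we have

$$
y_{\mathcal Z}^k=M_{\mathcal Z\mathcal Z}\,y_{\mathcal Z}^k+M_{\mathcal Z\mathcal Y}\,y_{\mathcal Y}^k .
$$

The limit of $M_{\mathcal Z\mathcal Z}$ has zero rows at the nodes where $k$ is excluded. By (A2), it has zero columns at the other nodes of $\mathcal Z$. It is therefore nilpotent, so the Neumann series of $M_{\mathcal Z\mathcal Z}$ converges for small $\varepsilon$. This gives $y_{\mathcal Z}^k\gg0$. ∎

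### 5.2. The linearized system

Let $J$ be the Jacobian of (6) at the equilibrium of Lemma 3. For $\operatorname{Re}\mu\ge0$, define

$$
p_i^k=\lambda_i^k+\tau_i+\frac{\mu}{\delta_i^ks_i},\qquad w_i^k=\frac{y_i^k}{p_i^k},\qquad b_i=2\eta N_is_i^2 .
$$

Since $\partial\tau_i/\partial y_i^l=1/b_i$, entry $(i,k)$ of $(\eta\mu I-J)\xi$ equals

$$
\eta\delta_i^ks_ip_i^k\Big[\xi_i^k+\frac{w_i^k}{b_i}\sum_l\xi_i^l-\frac{\lambda_i^k}{p_i^k}(\tilde P^k\xi^k)_i\Big].
$$

Invert the matrix $I+w_i\mathbf 1^\top/b_i$ at each node. This produces the $m\times m$ matrices $Q_i$ with entries

$$
Q_i^{kl}=(I_{kl}-\pi_i^k)\frac{\lambda_i^l}{p_i^l},\qquad \pi_i^k=\frac{w_i^k}{b_i+\sum_jw_i^j}.
$$

Let $Q$ act on $\mathbb C^{mn}$ node by node through the $Q_i$, and let $\tilde P$ and $P$ act virus by virus. Then

$$
\det(\eta\mu I-J)=\prod_{i,k}\big(\eta\delta_i^ks_ip_i^k\big)\;\prod_i\Big(1+\frac{\sum_kw_i^k}{b_i}\Big)\;\det(I-Q\tilde P). \tag{7}
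$$

All $p_i^k$ and $w_i^k$ have positive real part. Hence the two products in (7) are nonzero, and they are positive at $\mu=0$. The same factorization holds for the principal submatrix formed by all variables of any given set of nodes.

**Lemma 4.** *Let $\varepsilon\to0$, with $\mu$ varying arbitrarily in the closed right half-plane. At each node $i$ the following hold.*

*i) $Q_i$ is bounded. Moreover, $Q_i^{kl}\to0$ if $l$ is not served, and also if $k$ is ranked above $l$.*

*ii) If $|\mu|/\lambda_i^k\to\infty$ for all $k$, then $Q_i\to0$.*

*iii) If $\mu/\lambda_i^k\to0$ for all $k$, then $Q_i\to Q_i^0$. Column $l$ of $Q_i^0$ is $\mathbf e_l-\mathbf e_{\omega_i}$ if $l$ is served, and zero otherwise.*

*iv) If $l$ is the only served virus and $\mu/\lambda_i^l\to\zeta\in\mathbb C$, then $Q_i^{\omega_il}\to-1/(1+c\zeta)$ for a constant $c>0$.*

*Proof.* We drop the index $i$, and write $C$ for constants. The numbers $b,w^1,\dots,w^m$ lie in one closed quadrant, as do the three terms of each $p^k$. For numbers in one quadrant, the modulus of the sum is at least $1/\sqrt2$ times the sum of the moduli. By Lemma 3, $y^\omega$ is bounded away from zero and $\tau$ is comparable to $\lambda^\omega$. Hence

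$$
|p^k|\ge\lambda^k+\tau,\qquad |p^\omega|\le C|p^k|,\qquad |\pi^k|\le\sqrt2\,\Big|\frac{w^k}{w^\omega}\Big|\le Cy^k\,\frac{|p^\omega|}{|p^k|}. \tag{8}
$$

In particular, $\pi^k$ and $Q$ are bounded. For excluded $k$ we have $y^k\to0$, so $w^k/w^\omega\to0$ and $\pi^k\to0$.

i) For $k\ne l$, (8) gives $|Q^{kl}|\le C\lambda^l/\lambda^k$, which tends to zero if $k$ is ranked above $l$. If $l$ is excluded, then $\lambda^l/|p^l|\le\lambda^l/\tau\to0$, so column $l$ tends to zero.

In column $\omega$, the entries in served rows tend to zero by the first estimate, and those in excluded rows because $\pi^k\to0$. The sum of that column is

$$
\frac{b}{b+\sum_jw^j}\cdot\frac{\lambda^\omega}{p^\omega},
$$

whose modulus is at most $\sqrt2\,b\lambda^\omega/y^\omega\to0$. So its diagonal entry tends to zero as well.

ii) Here $\lambda^l/p^l\to0$ for every $l$.

iii) Here $|p^\omega|\le C\lambda^\omega$. Thus $b/w^\omega\to0$, and $w^k/w^\omega\to0$ for all $k\ne\omega$. It follows that $\pi\to\mathbf e_\omega$. Also $\lambda^l/p^l\to1$ for served $l$. The other columns are covered by i).

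iv) Now $p^\omega\to0$, so again $b/w^\omega\to0$. Moreover, $p^l/\lambda^l\to1+2\zeta/\delta^l$ and $p^\omega/\lambda^l\to2\zeta/\delta^\omega$. Therefore

$$
-\frac1{Q^{\omega l}}=\frac{p^l}{\lambda^l}\Big(1+\frac{y^lp^\omega}{y^\omega p^l}+o(1)\Big)\longrightarrow1+\Big(\frac2{\delta^l}+\frac{2\bar y^l}{\delta^\omega\bar y^\omega}\Big)\zeta .\qquad∎
$$

The served and excluded rows of $I-Q^0P$ agree with those of $L_\omega$. Adding them to the marginal row of the same node gives the marginal row of $L_\omega$. Hence

$$
\det(I-Q^0P)=\det L_\omega , \tag{9}
$$

and likewise for the principal submatrices on any set of nodes. Taking $\mu=0$ in (7) and Lemma 4 iii) yields the following.

**Lemma 5.** *Suppose that the principal minor of $L_\omega$ on a set of nodes is nonzero. Then, for small $\varepsilon$, the corresponding minor of $-J$ has the same sign. In particular, the equilibrium of Lemma 3 is nondegenerate.*

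### 5.3. A core that realizes every pattern

The *core* has $q$ nodes, each of which ranks virus $m$ highest, then $m-1$, and so on. In this subsection all vectors lie in $\mathbb R^q$.

Let $W$ have entries $1$ on the diagonal, $2$ above it and $0$ below it. Then

$$
W+W^\top=2\,\mathbf 1\mathbf 1^\top .
$$

Put $W_k=W$ for odd $k$ and $W_k=W^\top$ for even $k$. For a large parameter $\gamma$, define

$$
a_i^k=\gamma^{\,3qk+(-1)^ki},\qquad A_k=\operatorname{diag}(a^k),\qquad N=\sum_ka^k .
$$

As $\gamma\to\infty$,

$$
A_k^{-1}W_kA_k\to I,\qquad\text{and}\qquad a_j^k/a_i^l\to0\quad\text{for }k<l\text{ and all }i,j. \tag{10}
$$

Let $O=\{k\in[m]:m-k\text{ is odd}\}$. Define the affine maps

$$
\begin{aligned}
\ell^k(y)&=W_k(a^k-y^k)\qquad(k<m),\\
\ell^m(y)&=W_m(a^m-y^m)+2\,\mathbf 1\mathbf 1^\top\sum_{k\in O}(a^k-y^k)-\tfrac{(-1)^m}2\,a^1 .
\end{aligned}
$$

For $k\ge2$, the vector $\ell^k$ will be the excess of the demand over $y^k$. For $k\in O$ we have $W_k=2\,\mathbf 1\mathbf 1^\top-W_m$. This gives the identity on which the construction rests:

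$$
\ell^1-\ell^2+\dots+(-1)^{m-1}\ell^m=\tfrac12a^1\qquad\text{whenever }\sum_ky^k=N. \tag{11}
$$

For $\omega\in[m]^q$, consider the following equations, indexed by $(i,k)$:

$$
y_i^k=0\ \ (k<\omega_i),\qquad \sum_ly_i^l=N_i\ \ (k=\omega_i),\qquad -\ell_i^k(y)=0\ \ (k>\omega_i). \tag{12}
$$

**Lemma 6.** *For large $\gamma$ and every $\omega\in[m]^q$, system (12) has a unique solution, and the following hold.*

*i) For $k\ge\omega_i$, the ratio $y_i^k/a_i^k$ tends to $\frac12$ if $k=1$, and to $1$ otherwise.*

*ii) $\ell_i^{\omega_i}(y)>0$ for every $i$.*

*iii) For each $p\le q$, the principal minor of the coefficient matrix on nodes $1,\dots,p$ has sign $\prod_{i\le p}(-1)^{m-\omega_i}$.*

*Proof.* Eliminate $y^m$ using $\sum_ky^k=N$, and take $v^k=A_k^{-1}(a^k-y^k)$, $k<m$, as unknowns. By (10), the linear form $\ell_i^k/a_i^k$ tends to the coordinate $v_i^k$.

Fix a node $i$ and write $j=\omega_i$. By (11), the equations (12) imply

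$$
\ell_i^j-\ell_i^{j-1}+\dots+(-1)^{j-1}\ell_i^1=\tfrac{(-1)^{j-1}}2\,a_i^1 . \tag{13}
$$

If $j<m$, then (13) can replace the equation $\ell_i^m=0$. The $m-1$ remaining equations of the node are then:

- $v_i^k=1$ for $k<j$;
- equation (13) divided by $a_i^j$, if $j<m$;
- $\ell_i^k/a_i^k=0$ for $j<k<m$.

By (10), the matrix $G$ of this reduced system tends to $I$. So the solution is unique for large $\gamma$. For $j\le k<m$, it satisfies $v_i^k\to\frac12$ if $k=1$, and $v_i^k\to0$ otherwise. Also $y_i^m=a_i^m+\sum_{k<m}a_i^kv_i^k$, so $y_i^m/a_i^m\to1$. This proves i).

For $k<j$ we have $\ell_i^k/a_i^k\to1$. Hence (13) gives $\ell_i^j/a_i^{j-1}\to1$ if $j\ge3$, and $\ell_i^2/a_i^1\to\frac12$ if $j=2$. If $j=1$, it gives $\ell_i^1=a_i^1/2$. This proves ii).

For iii), first let $p=q$. Replacing the variable $y^m$ by $\sum_ky^k$ does not change the determinant. At each node with $j<m$, exchange rows $(i,j)$ and $(i,m)$, which contributes a factor $-1$. All rows $(i,m)$ are now unit rows, and we delete them together with their columns.

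By (11), if $j<m$, the new row $(i,j)$ is the linear part of $\sum_{k<m}(-1)^{m-k-1}(-\ell_i^k)$. Remove the terms with $k>j$ using the other rows of the node, and extract the factor $(-1)^{m-j-1}$. What remains is $G$, up to positive scalings of rows and columns. Each node thus contributes the sign $(-1)^{m-j}$.

For $p<q$, the submatrix has the same form, with $W$ replaced by its leading $p\times p$ block. The same computation applies. ∎

### 5.4. Realizing the core with nonnegative demands

Let $\alpha$ be a linear form in the core variables, with nonnegative coefficients, that involves only the viruses in a set $K$. Choose viruses $k_1\notin K$, $k_2\ne k_1$ and $k_3\ne k_2$. A *relay* for $\alpha$ consists of three new nodes:

| Node | Capacity | Served viruses and their demands | Marginal virus |
|---|---|---|---|
| first | $1$ | each $k\in K$, demanding the part of $\alpha$ that involves $y^k$ | $k_1$ |
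| second | $2$ | $k_1$, demanding its amount at the first node | $k_2$ |
| third | $2$ | $k_2$, demanding its amount at the second node | $k_3$ |

At each of these nodes, the marginal virus demands twice its own amount there. All remaining viruses have zero demand and are excluded. The rankings are chosen to agree with these roles, and the pattern on relay nodes is always the one in the table.

Equations (4) give the marginal amounts $1-\alpha$, $1+\alpha$ and $1-\alpha$. The last is the *output* of the relay. Served amounts at relay nodes occur in no demand. Hence (A1) and (A2) hold at these nodes whenever $0\le\alpha<1$.

Suppose that $m\ge3$. We attach $m$ relays to a core with $q=n-3m$ nodes. Let

$$
\alpha_k=\frac1{2q}\sum_{j=1}^q\frac{y_j^k}{a_j^k}\quad(2\le k\le m),\qquad
\alpha_*=\frac1Z\sum_{k\in O}\mathbf 1^\top y^k,\qquad Z=2\sum_{k\in O}\mathbf 1^\top a^k .
$$

The relay for $\alpha_k$ has marginal viruses $1,k',k$, for some $k'\notin\{1,k\}$. This is where a third virus is used. The relay for $\alpha_*$ has marginal viruses $m,1,m$. Call the outputs $f_k$ and $f_*$; they are amounts of virus $k$ and virus $m$, respectively.

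Put $u^k=W_ka^k$ for $1<k<m$, and $u^m=W_ma^m-Z\mathbf 1-\frac{(-1)^m}2a^1$. The demand vectors on the core are defined to be

$$
\begin{aligned}
&2y^1&&\text{for virus }1,\\
&\big[u^k\alpha_k-(W_k-I)y^k\big]+u^kf_k&&\text{for virus }k,\ 1<k<m,\\
&\big[u^m\alpha_m-(W_m-I)y^m\big]+u^mf_m+2Zf_*\mathbf 1&&\text{for virus }m.
\end{aligned} \tag{14}
$$

The demand of each virus is linear in the amounts of that virus alone. By (10), $u_i^k/a_i^k\to1$. The coefficient of $y_j^k$ in entry $i$ of the bracket is

$$
\frac{a_i^k}{a_j^k}\Big(\frac{u_i^k}{2q\,a_i^k}-(A_k^{-1}W_kA_k-I)_{ij}\Big),
$$

which is positive for large $\gamma$. We have therefore defined a priority network on $n$ nodes.

For $m=2$, take $q=n-5$ and replace the relay for $\alpha_2$ by two nodes:

- The first has capacity $3$. It serves virus 2 with demand $\alpha_2+2f_2$, and virus 1 is marginal with amount $f'$.
- The second has capacity $2$. It serves virus 1 with demand $f'$, and virus 2 is marginal with amount $f_2$.

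Marginal demands are as before. The equations $f'=3-\alpha_2-2f_2$ and $f_2=2-f'$ have the unique solution $f'=1+\alpha_2$, $f_2=1-\alpha_2$.

**Lemma 7.** *For large $\gamma$, every $\omega\in[m]^q$, completed by the fixed pattern on the relay nodes, is admissible. If $m\ge3$, the principal minor of $L_\omega$ on the relay nodes together with core nodes $1,\dots,p$ has sign $\prod_{i\le p}(-1)^{m-\omega_i}$.*

*Proof.* The relay equations determine the relay variables uniquely from the core variables, and give $f_k=1-\alpha_k$ and $f_*=1-\alpha_*$. After substitution in (14), the demand of each virus $k\ge2$ is $y^k+\ell^k(y)$. Virus 1 is never served on the core. The remaining equations are therefore exactly (12), so $L_\omega$ is nonsingular.

Lemma 6 i) and ii) give (A1) and (A2) on the core. They also give $0\le\alpha_k,\alpha_*\le\frac12+o(1)$, so these conditions hold on the relays. Every virus is marginal at some relay node, which gives (A3).

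For $m\ge3$, order the relay variables node by node along each relay, with the marginal virus last at each node. The relay block of $L_\omega$ is then triangular with unit diagonal. Its Schur complement is the matrix of (12), and Lemma 6 iii) gives the signs. ∎

### 5.5. Proof of Theorem 4

Fix $\gamma$ as in Lemma 7. Let $h$ be the third node of the relay for $\alpha_*$, and call all other relay nodes *fast*. At each node, assign the exponents $r_i^k$ in order of rank, using

$$
1,\dots,m\ \text{ at fast nodes},\qquad m+1,\dots,2m\ \text{ at core nodes},\qquad 2m+1,\dots,3m\ \text{ at }h .
$$

By Lemmas 3, 5 and 7, for small $\varepsilon$ every system (5) has at least $m^q\ge m^{n-3m}$ distinct nondegenerate $m$-coexistence equilibria. This proves statement i).

Now let $m\ge3$. Call $\omega\in[m]^q$ *even* if $\sum_i(m-\omega_i)$ is even. There are $\lceil m^q/2\rceil$ even patterns, and $\det L_\omega>0$ for each of them by Lemma 7. We claim that their equilibria are stable for small $\varepsilon$.

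Suppose not. Then, along a sequence $\varepsilon\to0$, the Jacobian for some fixed even $\omega$ has an eigenvalue $\eta\mu$ with $\operatorname{Re}\mu\ge0$. Pass to a subsequence on which $Q$ converges to a matrix $\bar Q$, and on which each of $\mu/\varepsilon^{m+1}$ and $\mu/\varepsilon^{2m+1}$ converges or tends to infinity. By (7),

$$
\det(I-\bar QP)=0 .
$$

By Lemma 4 i), only demands of served viruses contribute to $\bar QP$. At a relay node, these depend only on the core or on the preceding node of the relay. So the relay block of $I-\bar QP$ is triangular with unit diagonal. We distinguish three ranges of $\mu$.

*Case 1: $|\mu|/\varepsilon^{m+1}\to\infty$.* By Lemma 4 ii), $\bar Q_i=0$ at every core node. Hence $\det(I-\bar QP)=1$, a contradiction.

In the other two cases $\mu=O(\varepsilon^{m+1})$, so $\bar Q_i=Q_i^0$ at every fast node. Eliminate the relay variables from the system $\xi=\bar QP\xi$; this preserves its determinant. The output of the relay for $\alpha_k$ becomes $-\alpha_k(\xi)$, which cancels the term $u^k\alpha_k$ in (14). The output at $h$ becomes $-g\,\alpha_*(\xi)$, where $g=-\bar Q_h^{m1}$. By Lemma 4 i), what remains on the core is

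$$
\xi_i^k=-\sum_{l\ge k}\bar Q_i^{kl}\big((W_l-I)\xi^l\big)_i-2Zg\,\bar Q_i^{km}\,\alpha_*(\xi). \tag{15}
$$

Let $\Delta(g)$ be the determinant of this system, with all terms moved to the left. The last term has rank at most one, so $\Delta$ is affine in $g$.

At $g=0$, the right side of (15) is block triangular with respect to the viruses. Its diagonal blocks $-\operatorname{diag}_i(\bar Q_i^{kk})(W_k-I)$ are strictly triangular. Hence $\Delta(0)=1$.

*Case 2: $\mu=O(\varepsilon^{m+1})$ and $|\mu|/\varepsilon^{2m+1}\to\infty$.* Lemma 4 ii) gives $g=0$. The determinant is again $1$, a contradiction.

*Case 3: $\mu/\varepsilon^{2m+1}\to\zeta\in\mathbb C$.* Now $\bar Q_i=Q_i^0$ on the core as well, so $\Delta(1)=\det L_\omega$ by (9). Lemma 4 iv) gives $g=1/(1+c\zeta)$. Therefore

$$
\det(I-\bar QP)=1+g\,(\det L_\omega-1)=\frac{c\zeta+\det L_\omega}{1+c\zeta}.
$$

This is nonzero, because $\operatorname{Re}\zeta\ge0$, $c>0$ and $\det L_\omega>0$.

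All three cases are impossible, which proves the claim. Fixing a sufficiently small $\varepsilon$ in (5) gives the open set in the theorem. ∎

Combining Theorem 4 with Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $m\ge3$ and $n>3m$, and fix the healing rates.*

*i) For weakly coupled systems with generic $(E^k)$ and sufficiently small $\eta$, the largest possible number of stable endemic equilibria lies between $\frac12m^{n-3m}$ and $m^n$.*

*ii) For arbitrary infection rates, it lies between $\frac12m^{n-3m}$ and $(m+1)^n$.*

For two viruses, the same theorems show that the largest number of endemic equilibria, stable or not, has exact order $2^n$ in the regime of i).

## 6. Stability depends on the healing rates

The systems with parameters $(D^k,D^kR^k)$ and $(I,R^k)$ have the same equilibria. For two viruses, they also have the same stable equilibria [17, Lemma 3.7]. The question in [6] is whether this remains true for three viruses.

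**Theorem 5.** *Let $m\ge3$ and $q=n-3m\ge2$. There exist positive matrices $R^k$, a positive diagonal matrix $D$, and $\lceil m^q/2\rceil$ distinct $m$-coexistence equilibria such that:*

*i) all of them are stable for the system $(I,R^k)$;*

*ii) all but at most $\lceil m/2\rceil^q$ of them, and at least one, are unstable for the system $(D,DR^k)$.*

*Proof.* Take the network of Section 5 with $D^k=I$, and the equilibria of the even patterns. Statement i) was proved in Section 5.5.

For ii) we use a graded scaling, as in [5]. Let $D$ have entry $1$ at relay nodes and $\theta^i$ at core node $i$, with $\theta>0$ small. The new Jacobian $J_\theta$ is obtained from $J$ by multiplying the rows of each node by the corresponding entry of $D$.

Suppose that $m-\omega_p$ is odd for some $p$, and take the first such $p$. Let $M$ be the principal minor of $-J$ on the relay nodes and core nodes $1,\dots,p$. By Lemmas 5 and 7, $M<0$, provided $\varepsilon$ was chosen small enough.

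One coefficient of $\det(zI-J_\theta)$ is the sum of all principal minors of $-J_\theta$ having the same order as $M$. In this sum, $M$ carries a strictly lower power of $\theta$ than every other minor. So that coefficient is negative for small $\theta$. A real monic polynomial whose roots all lie in the closed left half-plane has nonnegative coefficients. Hence $J_\theta$ has an eigenvalue with positive real part.

One choice of $\theta$ serves for all of these finitely many patterns. The only patterns not covered are the $\lceil m/2\rceil^q$ for which every $m-\omega_i$ is even. The even pattern $(m-1,m-1,m,\dots,m)$ is covered. ∎

For three viruses, the proportion of these equilibria that remain stable is at most $2(2/3)^q$. This happens although all three viruses have the same healing rate at each node.

## 7. Conclusion

We showed that $m\ge3$ competing SIS viruses on $n$ nodes can have of the order of $m^n$ stable coexistence states, and that this order is optimal for generic weakly coupled networks. We also bounded the number of nondegenerate equilibria for all parameters, and found the exact maximum number of nondegenerate $m$-coexistence equilibria when $n=m$. Finally, we showed that the next-generation matrices do not determine stability once there are three viruses.

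Three questions remain open. First, for arbitrary coupling, the exponential growth rate is only known to lie between $m$ and $m+1$. Second, our stability proof uses a third virus, so the largest number of stable bivirus equilibria is undetermined. Third, our networks are directed and have widely separated rates, and their equilibria can lie very close together. It would be useful to know how many stable states are possible when the rates lie in a fixed range, or when the states must differ by a fixed prevalence.

## References

[1] L. Altenberg, *Proof of the Feldman–Karlin conjecture on the maximum number of equilibria in an evolutionary system*, Theoretical Population Biology, 77 (2010), pp. 263–269.

[2] B. D. O. Anderson and M. Ye, *Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory*, arXiv:2210.11044.

[3] C. Castillo-Chavez, W. Huang, and J. Li, *Competitive exclusion and coexistence of multiple strains in an SIS STD model*, SIAM Journal on Applied Mathematics, 59 (1999), pp. 1790–1811.

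[4] T. Ö. Çelik, V. A. Isoldi, I. Portakal, and G. Zucal, *Stable coexistence in ecologies and games*, arXiv:2609.09286.

[5] M. E. Fisher and A. T. Fuller, *On the stabilization of matrices and the convergence of linear iterative processes*, Proceedings of the Cambridge Philosophical Society, 54 (1958), pp. 417–425.

[6] S. Gracy, M. Ye, B. D. O. Anderson, and C. A. Uribe, *Towards understanding the endemic behavior of a competitive tri-virus SIS networked model*, arXiv:2303.16457.

[7] V. Guillemin and A. Pollack, *Differential Topology*, American Mathematical Society, 2010.

[8] D. H. Knipl and G. Röst, *Large number of endemic equilibria for disease transmission models in patchy environment*, arXiv:1403.8032.

[9] A. Lajmanovich and J. A. Yorke, *A deterministic model for gonorrhea in a nonhomogeneous population*, Mathematical Biosciences, 28 (1976), pp. 221–236.

[10] S. A. Levin, *Community equilibria and stability, and an extension of the competitive exclusion principle*, The American Naturalist, 104 (1970), pp. 413–423.

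[11] J. Liu, P. E. Paré, A. Nedić, C. Y. Tang, C. L. Beck, and T. Başar, *Analysis and control of a continuous-time bi-virus model*, IEEE Transactions on Automatic Control, 64 (2019), pp. 4891–4906.

[12] R. D. McKelvey and A. McLennan, *The maximal number of regular totally mixed Nash equilibria*, Journal of Economic Theory, 72 (1997), pp. 411–425.

[13] A. Morgan and A. Sommese, *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Applied Mathematics and Computation, 24 (1987), pp. 101–113.

[14] K. G. Murty, *Computational complexity of complementary pivot methods*, Mathematical Programming Study, 7 (1978), pp. 61–73.

[15] P. E. Paré, J. Liu, C. L. Beck, A. Nedić, and T. Başar, *Multi-competitive viruses over time-varying networks with mutations and human awareness*, Automatica, 123 (2021), 109330.

[16] F. D. Sahneh and C. Scoglio, *Competitive epidemic spreading over arbitrary multilayer networks*, Physical Review E, 89 (2014), 062817.

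[17] M. Ye, B. D. O. Anderson, and J. Liu, *Convergence and equilibria analysis of a networked bivirus epidemic model*, SIAM Journal on Control and Optimization, 60 (2022), pp. S323–S346.

## Appendix A: Proof of Lemma 2

We use the parametric transversality theorem [7] in the following form. If zero is a regular value of a smooth map $F(z,\rho)$, then it is a regular value of $F(\cdot,\rho)$ for almost every $\rho$.

The argument is the same for (2) and for (3) with $\eta=0$. In both, irreducibility shows that a nonnegative solution with support $K$ has $x^k\gg0$ for $k\in K$. In (2) it also has $s\gg0$.

Fix $K\ne\emptyset$, and consider the subsystem of the viruses in $K$ on the open set defined by these inequalities. Take the entries of their matrices as parameters. The derivative of the first $n|K|$ equations with respect to the diagonal entries is a diagonal matrix. Up to sign, its entries are $s_ix_i^k$ for (2) and $x_i^k$ for (3), so it is nonsingular. The last $n$ equations contain no parameters and have rank $n$ in $x$. Zero is therefore a regular value. Hence, for almost all parameters, every solution of the subsystem in this open set is nonsingular. By Lemma 1 there are finitely many.

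At each such solution, the Jacobian of the full system is block triangular. Each virus $l\notin K$ adds the diagonal block $I-\operatorname{diag}(s)R^l$ for (2), or $\operatorname{diag}(\tau)-E^l$ for (3). The solution does not depend on the matrix of virus $l$, so this block is nonsingular for almost every choice of that matrix. The same observation covers $K=\emptyset$, which occurs only in (2), with $s=\mathbf 1$. Fubini's theorem and a finite union over $K$ complete the proof. ∎
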